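# A Better Approximation for Convex Bodies

Claude

*Autonomous unpublished manuscript*

Every convex body $K$ in $\mathbb R^d$ can be approximated, with a symmetric difference of volume at most $\varepsilon|K|$, by the set of points lying in at least $k$ out of $T$ half-spaces, where $T\le(\varepsilon^{-1}\log(d+1))^{Cd}$. Here $d\ge2$, $\varepsilon\le1/2$, and $C$ is an absolute constant. At fixed accuracy this is $\exp(O(d\log\log d))$, whereas circumscribed polytopes can require $\exp(\Omega(d\log d))$ facets. For $\varepsilon$ below an absolute constant, some bodies require $\varepsilon^{-d/5}$ half-spaces, even with real weights. If also $\varepsilon\le1/\log(d+1)$, the worst-case number is therefore $\varepsilon^{-\Theta(d)}$. The main tool is a dimension-free bound on the Fourier entropy of the square root of a strongly log-concave density whose potential has a Lipschitz gradient. An application to two hidden layer nets is included.

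## 1. INTRODUCTION

Approximation of convex bodies by polytopes is a classical subject; see Dudley [7], and Gorodzha, Hoehner, and Kur [13] for recent work in high dimension. We write $|K|$ for volume and say that $\mathcal N$ approximates $K$ with relative error $\varepsilon$ if

$$|K\triangle\mathcal N|\le\varepsilon|K|. \tag{1}$$

The standard construction places $K$ between the unit ball $B$ and $dB$ by John's theorem, and takes an $\varepsilon/(2d^2)$-net of the polar body. The net defines a polytope between $K$ and $(1-\varepsilon/(2d))^{-1}K$. For $\varepsilon\le1$, this achieves (1) with at most

$$(6d^2/\varepsilon)^d \tag{2}$$

facets.

A factor $d^{cd}$ is unavoidable for circumscribed polytopes. Indeed, if $P\supset B$ and $|P|\le2|B|$, then $P$ misses at least half of the sphere of radius $4^{1/d}$. Each facet removes a fraction at most $\frac12(3/d)^{(d-1)/2}$ of that sphere, so there are at least $(d/3)^{(d-1)/2}$ facets.

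Cheang and Barron [5] replaced the intersection of half-spaces $H_i$ by a *vote*,

$$\mathcal N_T=\Big\{x:\sum_{i=1}^Tc_i1_{H_i}(x)\ge k\Big\}. \tag{3}$$

They showed that polynomially many half-spaces then suffice for balls and ellipsoids, and asked about other convex sets. Artstein-Avidan, Friedland, and Milman [1] improved the bound for the ball.

We take up the question for arbitrary convex bodies. We show that (1) can always be achieved, with all $c_i=1$ and repetitions allowed, using

$$T\le\Big(\frac{\log(d+1)}{\varepsilon}\Big)^{Cd} \tag{4}$$

half-spaces ($d\ge2$, $\varepsilon\le\frac12$). No smoothness or symmetry is assumed. For $\varepsilon$ below an absolute constant we also give a lower bound of $\varepsilon^{-d/5}$. Exponential growth thus cannot be avoided, but the power of $d$ in the base of (2) is reduced to a power of $\log d$.

We know of no earlier bound $\exp(o(d\log d))$ valid for every body. Kur [17] proved an exponential bound for the ball, using polytopes in arbitrary position, and raised the question of such a bound for all bodies. For error measured under a fixed Gaussian distribution, there are polynomial approximations due to Klivans, O'Donnell, and Servedio [16], and polytope approximations derived from work of Nadimpalli [18]; see [13, Appendix A.6]. In (1), however, the measure varies with the body.

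As in [5], the half-spaces are sampled from a Fourier integral. The difficulty is to confine the spectrum to a set of small volume. The cube shows that this set cannot in general be round. We show that the high frequencies, although large, take little information to describe.

The analysis uses Eldan's stochastic localization [9], in the observation form of El Alaoui and Montanari [8]. The principle that gradients of small Gaussian width carry little information appears in Eldan [10]. Our Theorem 1 is an entropy–influence inequality in the spirit of Friedgut and Kalai [12], with a quantity related to the convex influence of De, Nadimpalli, and Servedio [6].

## 2. SOME BACKGROUND AND THE SPECTRAL LAW

We write $h$ for differential entropy, $\mathcal I$ for mutual information, and $h_0=\frac d2\log(2\pi e)$. For a random vector, $\|X\|=(E|X|^2)^{1/2}$ and $\operatorname{Var}X=\|X-EX\|^2$. The letter $g$ denotes a standard normal vector. The letters $C,c$ denote positive absolute constants which may change from line to line.

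Let $V$ be convex on $\mathbb R^d$ with $\Lambda$-Lipschitz gradient, where $\Lambda\ge1$, and put $\ell=2+\log\Lambda$. A *window* is a probability density

$$\nu_{y,G}(x)\propto\exp\big(y\cdot x-\tfrac12x\cdot Gx-V(x)\big),\qquad G\succeq I.$$

Let $m$ and $A$ be its mean and covariance, and set

$$v=\int\nabla V\,d\nu,\qquad D=I-G^{1/2}AG^{1/2},\qquad w=\operatorname{tr}D,\qquad Z=2h_0-\log\det G-2h(\nu).$$

We call $w$ the *deficiency*. The Cramér–Rao and Brascamp–Lieb [4] inequalities give $(G+\Lambda I)^{-1}\preceq A\preceq G^{-1}$. Hence $0\preceq D\preceq I$ and $Z\ge0$.

In the *local coordinates* of a window, points are multiplied by $G^{1/2}$, while gradients and frequencies are multiplied by $G^{-1/2}$. Then $G$ becomes $I$.

Let $x$ be drawn from a window. An *observation with precision* $\Gamma\succeq0$ reveals $\Gamma x+\Gamma^{1/2}g$. The posterior is again a window, with this vector added to $y$ and $\Gamma$ added to $G$. We also observe continuously at an adapted rate $\Gamma_\tau$, so that $dG=\Gamma_\tau\,d\tau$. The next lemma is proved in Appendix A.

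LEMMA 1.

(a) *We have $Z\le\ell w$. If $G\succeq sI$, then in local coordinates $\operatorname{Var}_\nu\nabla V\le(\Lambda/s)w$ and $E_\nu\Delta V\le(1+\Lambda/s)w$.*

(b) *Observation increases neither $Ew$ nor $EZ$. If the precision in local coordinates is an orthogonal projection $P$, then $EZ$ decreases by at least $\frac12\operatorname{tr}PD$.*

(c) *At rate $\Gamma=G$, put $q=E\operatorname{tr}D^2$. Then $(Ew)'=-Ew+q$, and $e^{2\tau}q$ is nondecreasing. For smooth $F$ with bounded Hessian,*

$$(EF(v))'=\tfrac12E\operatorname{tr}\big(\nabla^2F(v)D^2\big),$$

*the Hessian being written in the current local coordinates.*

(d) *At rate $\Gamma=A^{-1}$, we have $Ew_\tau=e^{-\tau}w_0$ and $G_\tau+\Lambda I\preceq e^\tau(G_0+\Lambda I)$. The entropy $h(\nu_\tau)$ has mean $h(\nu_0)-\tau d/2$ and variance at most $\tau d$.*

We use the unitary Fourier transform $\hat f(\xi)=(4\pi)^{-d/2}\int f(x)e^{-i\xi\cdot x/2}dx$. The *spectral law* of $\nu$ is the density $|\widehat{\sqrt\nu}|^2$. The spectral law of $N(m,G^{-1})$ is $N(0,G)$. If $\xi$ has the spectral law of a window, then

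$$E\xi\xi'=G+E_\nu\nabla^2V,\qquad h(\xi)\ge h_0+\tfrac12\log\det G. \tag{5}$$

The first relation holds because both sides equal the Fisher information matrix of $\nu$. The second follows from $Z\ge0$ and the entropic uncertainty principle $h(\nu)+h(\xi)\ge2h_0$ of Beckner [3].

The spectral law has characteristic function $u\mapsto\int\sqrt{\nu(x+u)\nu(x-u)}\,dx$. Averaging over an observation with precision $\Gamma\succ0$ multiplies this function by $e^{-u\cdot\Gamma u/2}$, as one sees by completing the square in the likelihood. Thus

$$\text{the average spectral law of the posterior is the law of }\xi+\Gamma^{1/2}g. \tag{6}$$

The following lemma, proved in Appendix B, will supply low-dimensional subspaces which are cheap to describe.

LEMMA 2. *Fix a window $\nu$, in local coordinates, and $0<\kappa\le1$. There is a convex function $F$ with $1$-Lipschitz gradient and the following property. Put $S=I-\nabla^2F$ and $\bar F(a)=EF(a+\kappa g)$. If $x\sim\nu$, if $v,v'$ are any conditional expectations of $\nabla V(x)$, and if $g$ is independent of $v$, then*

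$$|E\bar F(v)-E\bar F(v')|\le3\kappa w,\qquad E\operatorname{tr}S(v+\kappa g)\le\frac{5w}\kappa,\qquad \mathcal I(v;v+\kappa g)\le\frac{2\ell w}\kappa. \tag{7}$$

## 3. BOUNDING THE DEFICIENCY OF THE WINDOWS

We now narrow a window in steps, so that its deficiency decays at the same rate as the variance in a typical direction. To achieve this, a few directions are narrowed faster than the rest.

Fix $0<\theta\le1/e$, to be chosen in Section 4, and put

$$\eta=\frac1{36\ell},\qquad\delta=\frac\eta{200\ell^2},\qquad n=\lceil\ell/\delta\rceil,\qquad\kappa=\frac{\theta\eta^2}{108n^2}. \tag{8}$$

For a sequence of windows $\nu_0,\nu_1,\ldots$, let $\mathcal F_k$ be the $\sigma$-field generated by $\nu_0,\ldots,\nu_k$. Let $|\cdot|_k$ be the length of a frequency in the local coordinates of $\nu_k$. Let $\bar F_k$ and $S_k$ be given by Lemma 2 for $\nu_k$.

LEMMA 3. *Let $\nu_0$ have $G_0=I$ and deficiency $w$. There are numbers $\lambda_k\in(1,2]$ and $\mathcal F_k$-measurable subspaces $U_k$ of frequencies with the following properties. Let $P_k$ be the orthogonal projection on $U_k$ in the local coordinates of $\nu_k$. The window $\nu_{k+1}$ results from an observation after which, in these coordinates,*

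$$G_{k+1}=\lambda_k(I+P_k).$$

*With $s_0=1$ and $s_{k+1}=\lambda_ks_k$, we have $s_n\ge\Lambda$ and, for $k\le n$,*

$$s_kEw_k\le2w,\qquad\dim U_k\le w_k/\eta, \tag{9}$$

$$s_j\,a\cdot\nabla^2\bar F_j(v_k)a\le\theta s_k|a|_k^2\qquad(j<k,\ a\in U_k). \tag{10}$$

*Proof.* Take $U_0=\{0\}$. For $k\ge1$, define in the local coordinates of $\nu_k$ the nonnegative quadratic form

$$Q_k=\frac1{\theta s_k}\sum_{j<k}s_j\nabla^2\bar F_j(v_k).$$

Let $W_k$ be spanned by the eigenvectors of $D_k$ with eigenvalues at least $\eta$. Restrict $Q_k$ to $W_k$, and let $U_k$ be spanned by the eigenvectors of the restriction with eigenvalues at most $1$. Then (10) and the second part of (9) hold. Also $\dim W_k-\dim U_k\le\eta^{-2}\operatorname{tr}Q_kD_k^2$, so

$$\operatorname{tr}D_k^2\le\eta w_k+\dim U_k+\eta^{-2}\operatorname{tr}Q_kD_k^2. \tag{11}$$

To pass to $\nu_{k+1}$, first observe with precision $P_k$. Then observe at rate $\Gamma=G$ for a nonrandom time $t_k\in[\delta,2\delta]$, and put $\lambda_k=e^{t_k}$. Together these amount to one observation with $\mathcal F_k$-measurable precision. Clearly $s_n\ge e^\ell\ge\Lambda$.

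By (7), the function $\sum_{j\le k}s_jE\bar F_j(v_\tau)$ increases by at most $3\kappa\sum_{j\le k}s_jEw_j$ over $\delta\le\tau\le2\delta$. Choose $t_k$ where its derivative does not exceed its average derivative on this interval. Writing $Y=\max_{k\le n}s_kEw_k$, we obtain from Lemma 1(c)

$$s_kE\operatorname{tr}Q_kD_k^2\le\frac{6\kappa nY}{\theta\delta}\qquad(1\le k\le n). \tag{12}$$

Lemma 1(b) gives $E\dim U_k\le(2/\eta)(EZ_k-EZ_{k+1})$ for $k<n$. We sum by parts, using $s_kEZ_k\le\ell Y$, $s_k-s_{k-1}\le2\delta s_k$, and $\delta n\le2\ell$. This yields

$$\sum_{k=1}^ns_kE\dim U_k\le\frac2\eta\,\ell Y(1+2\delta n)+\frac Y\eta\le\frac{11\ell^2Y}\eta. \tag{13}$$

Finally, Lemma 1(b) and (c) give

$$Ew_{k+1}\le\lambda_k^{-1}Ew_k+3\delta E\operatorname{tr}D_{k+1}^2.$$

Multiply by $s_{k+1}$, sum, and insert (11)–(13). We find

$$Y\le w+Y\Big(6\ell\eta+\frac{33\delta\ell^2}\eta+\frac{18\kappa n^2}{\theta\eta^2}\Big)\le w+\frac Y2.$$

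Since $Y$ is finite, (9) follows. ∎

## 4. BOUNDING THE ENTROPY OF THE SPECTRUM

THEOREM 1. *Let $V$ be convex with $\Lambda$-Lipschitz gradient, $\Lambda\ge1$, and let $\ell=2+\log\Lambda$. Let $\nu\propto\exp(-|x|^2/2-V)$ and $w=d-\operatorname{tr}\operatorname{Cov}(\nu)$. A vector $\xi$ with the spectral law of $\nu$ can be coupled with a random vector $u$ so that*

$$\mathcal I(\xi;u)\le C_1\ell^{43}w,\qquad E|\xi-u|^2\le d+C_1\ell^{43}w, \tag{14}$$

*where $C_1\ge1$ is absolute. In particular, $0\le h(\xi)-h_0\le\frac32C_1\ell^{43}w$.*

*Proof.* We follow a frequency through the windows of Lemma 3 and then construct $u$ backwards.

*The coupling.* Start with $\xi_0=\xi$. Given the past, draw $z_k\sim N(0,G_{k+1}-G_k)$ and put $\xi_{k+1}=\xi_k+z_k$.

By (6), the conditional law of $\xi_{k+1}$ given $\mathcal F_k$ is also obtained by first drawing $\nu_{k+1}$ and then drawing from its spectral law. Draw $\nu_{k+1}$ from its conditional distribution given $(\mathcal F_k,\xi_{k+1})$ in that second experiment. The windows then have the joint law in Lemma 3. Given $\mathcal F_k$, the vector $\xi_k$ has the spectral law of $\nu_k$ and is independent of $z_k$.

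*The estimates.* Put $u_n=\hat u_n=0$, and let $\omega_n$ be constant. For $k=n-1,\ldots,0$, work in the local coordinates of $\nu_k$ and define

$$a_k=P_k(\xi_{k+1}-\hat u_{k+1}),\qquad u_k=u_{k+1}+a_k.$$

We make a cheap description $\omega_k$ of $u_k$, using fresh normal vectors $g_i,g_i'$. For $k<i<n$, let $o_i=v_i+\kappa g_i$, and let $\Pi_i$ project on the eigenvectors of $S_k(o_i)$ with eigenvalues at least $1/2$. Put $\Pi_k=P_k$. Set

$$p_i=\Pi_i(a_i+g_i'),\qquad\omega_k=\big((o_i)_{k<i<n},(p_i)_{k\le i<n}\big),\qquad\hat u_k=\sum_{i=k}^{n-1}p_i.$$

Let $\mathcal A_k$ consist of the whole forward process and all variables constructed before $\omega_k$. Define

$$R_k=\mathcal I(\omega_k;\mathcal A_k\mid\mathcal F_k),\qquad X_k=E|\xi_k-\hat u_k|_k^2-d,$$

$$\alpha=\max_ks_kE|a_k|_k^2,\qquad\beta=\max_ks_k\big(R_k+E|u_k-\hat u_k|_k^2\big),\qquad M=\max_k(s_kX_k)_+.$$

All second moments here are finite. We bound $\alpha$, $\beta$, and $M$ in terms of one another and of

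$$L=n^2\log(1/\theta)\,w/\kappa.$$

*The bound on $\beta$.* By (7) and (9), $s_kE\operatorname{rank}\Pi_i\le20w/\kappa$. For $i>k$ we have $I-\Pi_i\preceq2(I-S_k(o_i))$, and $g_i$ is independent of $\mathcal A_k$. Hence (10) gives

$$s_kE|a_i-p_i|_k^2\le2\theta\alpha+20w/\kappa.$$

This also holds for $i=k$, since $\Pi_ka_k=a_k$.

Given $\mathcal F_k$, each $o_i$ carries information at most $2\ell Ew_k/\kappa$ about $\mathcal A_k$. To bound the further information in $p_i$, compare its conditional law with $N(0,b\Pi_i)$, where $b=2^n/\theta$. The relative entropy is at most

$$\tfrac12\operatorname{rank}\Pi_i\cdot\log b+|a_i|_k^2/(2b).$$

Moreover $s_k|a_i|_k^2\le2^ns_i|a_i|_i^2$. The parts of $\omega_k$ belonging to different $i$ are independent given $\mathcal A_k$, so their informations may be summed. Altogether,

$$\beta\le C(L+n^2\theta\alpha). \tag{15}$$

*An entropy inequality.* Let $G$ be $\mathcal F$-measurable, and suppose that a random vector $\chi$ satisfies $h(\chi\mid\mathcal F)\ge h_0+\frac12E\log\det G$. Let $\mathcal G\supset\mathcal F$ satisfy $\mathcal I(\chi;\mathcal G\mid\mathcal F)\le R$, and let $\phi$ differ from $\chi$ by a $\mathcal G$-measurable vector. Put $\bar\phi=E(\phi\mid\mathcal G)$. Entropy is at most cross entropy with a normal law, so for every $\mathcal G$-measurable $\Sigma\succ0$,

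$$E\,\bar\phi\cdot\Sigma^{-1}\bar\phi\le E\,\phi\cdot\Sigma^{-1}\phi-d+2R+E\log\frac{\det\Sigma}{\det G}. \tag{16}$$

*The bound on $\alpha$.* Fix $k<n$. Use the local coordinates of $\nu_k$, and abbreviate $P=P_k$, $\lambda=\lambda_k$, $z=z_k$. Let $\phi=\xi_{k+1}-\hat u_{k+1}$.

By (5), we may apply (16) with $\mathcal F=\mathcal F_{k+1}$, $G=\lambda(I+P)$, and $\mathcal G=\sigma(\mathcal F_{k+1},\omega_{k+1})$. The choice $\Sigma=\lambda(I+3P)$ gives

$$\frac{E|P\phi|^2}{4\lambda}\le X_{k+1}+2R_{k+1}+E\dim U_k.$$

Thus $\alpha\le C(M+\beta+L)$. When $n^2\theta$ is small enough, (15) becomes

$$\beta\le C(L+n^2\theta M). \tag{17}$$

*Changing the estimate.* Put $\zeta=\xi_{k+1}-\hat u_k$. Then

$$\zeta=(I-P)\phi+e,\qquad e=(\hat u_{k+1}-u_{k+1})+(u_k-\hat u_k),$$

and $s_k\|e\|^2\le C\beta$.

The vector $(I-P)e=(I-P)(\hat u_{k+1}-\hat u_k)$ is measurable with respect to $\mathcal G=\sigma(\mathcal F_{k+1},\omega_{k+1},\omega_k)$. In the cross term of $\|\zeta\|^2$ we may therefore replace $\phi$ by $\bar\phi=E(\phi\mid\mathcal G)$. By the chain rule, (16) applies to this $\mathcal G$ with $R=R_k+R_{k+1}$. Taking $\Sigma=G$, we get $s_k\|\bar\phi\|^2\le C(M+\beta)$. Since $\|(I-P)\phi\|^2\le\lambda(d+X_{k+1})$, it follows that

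$$s_k(\|\zeta\|^2-\lambda d)\le s_{k+1}X_{k+1}+C\sqrt{\beta(M+\beta)}. \tag{18}$$

*Removing the noise.* We have $\xi_k-\hat u_k=\zeta-z$, $Ez\cdot\xi_k=0$, and $\|z\|^2\ge(\lambda-1)d$. Therefore

$$X_k=\|\zeta\|^2-\|z\|^2+2Ez\cdot\hat u_k-d\le\|\zeta\|^2-\lambda d+2Ez\cdot\hat u_k. \tag{19}$$

Although $\hat u_k$ may be long, the last term is small. Let $(\tilde z,\tilde\omega)$ be a conditionally independent copy of $(z,\omega_k)$ given $(\mathcal F_k,\xi_k)$. Let $\tilde u,\tilde\zeta$ be the corresponding copies of $\hat u_k,\zeta$, and let $\mathcal H=\sigma(\mathcal F_k,\omega_k,\tilde\omega)$. Conditional independence gives

$$\mathcal I\big((\xi_k,z);\mathcal H\mid\mathcal F_k\big)\le2R_k.$$

Write $\bar z,\bar\zeta$ for conditional means given $\mathcal H$. Given $\mathcal F_k$, the vector $z$ is normal with covariance at most $3I$, so $\|\bar z\|^2\le12R_k$. By (5), $h(\xi_{k+1}\mid\mathcal F_k)\ge h_0+\frac d2\log\lambda$. Hence (16), with $\Sigma=G=\lambda I$, and (18) give

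$$s_k\|\bar\zeta\|^2\le s_k(\|\zeta\|^2-\lambda d+4\lambda R_k)\le C(M+\beta).$$

Now $r=\hat u_k-\tilde u=(z-\zeta)-(\tilde z-\tilde\zeta)$ is $\mathcal H$-measurable. By symmetry, $\|r\|^2=2Er\cdot(\bar z-\bar\zeta)$, so $\|r\|\le2(\|\bar z\|+\|\bar\zeta\|)$. Since $Ez\cdot\tilde u=0$,

$$s_kEz\cdot\hat u_k=s_kE\bar z\cdot r\le C\sqrt{\beta(M+\beta)}.$$

Together with (18) and (19), this proves

$$s_kX_k\le s_{k+1}X_{k+1}+C\sqrt{\beta(M+\beta)}. \tag{20}$$

*Conclusion.* Since $G_n\succeq s_nI\succeq\Lambda I$, relation (5) and Lemma 1(a) give $s_nX_n\le2s_nEw_n\le4w$. Summing (20), we obtain $M\le4w+Cn\sqrt{\beta(M+\beta)}$. By (17),

$$M\le8w+Cn^2\beta\le Cn^2L+Cn^4\theta M.$$

Choose $\theta=c/n^4$ with $c$ small. Then $M+\beta\le Cn^2L$. By (8), $n\le C\ell^4$ and $1/\kappa\le Cn^6\ell^2$, so $M+\beta\le C\ell^{43}w$.

Thus $u=\hat u_0$ satisfies (14). The last assertion follows from (5) and

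$$h(\xi)\le\mathcal I(\xi;u)+h_0+\tfrac12(E|\xi-u|^2-d).\qquad∎$$

## 5. AN $\mathscr L_1$ BOUND FOR CONVEX BODIES

THEOREM 2. *Let $K\subset\mathbb R^d$ be a convex body, $d\ge2$, and let $0<\varepsilon\le1/2$. There are half-spaces $H_1,\ldots,H_T$, not necessarily distinct, and an integer $k$ such that*

$$T\le\Big(\frac{\log(d+1)}\varepsilon\Big)^{Cd},\qquad\Big|K\triangle\Big\{\sum_{i=1}^T1_{H_i}\ge k\Big\}\Big|\le\varepsilon|K|.$$

*Proof.* Put $\rho=c\varepsilon^2$, with $c$ small. If $\rho<1/d$, the polytope (2) has at most $(C/\varepsilon)^{5d}$ facets and suffices. So assume $\rho\ge1/d$.

After an affine map, $rB\subset K\subset\sqrt\rho B$ with $r=\sqrt\rho/d$. Let

$$V(x)=\tfrac\Lambda2\operatorname{dist}(x,K)^2,\qquad\Lambda=\Big(\frac{Cd}{r\rho}\Big)^2,\qquad\nu_0\propto e^{-|x|^2/2-V}.$$

Then $\ell\le C\log(d+1)$. Since $|K+tB|\le e^{dt/r}|K|$, integration over level sets gives $\int e^{-V}\le(1+\rho)|K|$. Consequently

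$$\int\big|\nu_0-1_K/|K|\big|\le3\rho,\qquad h(\nu_0)\ge\log|K|-1. \tag{21}$$

Observe at rate $A^{-1}$ until time $\tau=\log(C_1\ell^{43}/\rho^2)$. Call the resulting window *good* if

$$C_1\ell^{43}w_\tau\le\rho d,\qquad h(\nu_\tau)\ge h(\nu_0)-\tfrac32\tau d.$$

By Lemma 1(d) and the inequalities of Markov and Chebyshev, this has probability at least $1-2\rho$. Since $Z\ge0$, a good window satisfies

$$|K|\sqrt{\det G_\tau}\le C^de^{3\tau d/2}. \tag{22}$$

Fix a good window and apply Theorem 1 in its local coordinates. Let $p$ be its spectral density, and let $b\le(C/\rho)^{d/2}$ be the volume of a ball of radius $\sqrt{2d/\rho}$.

The vector $\xi-u$ lies in this ball with probability at least $1-\rho$. Hence $p(\xi\mid u)\ge\rho/b$ with probability at least $1-2\rho$. The positive part of $\log(p(\xi\mid u)/p(\xi))$ has mean at most $\mathcal I(\xi;u)+1\le2\rho d$, so it exceeds $2d$ with probability at most $\rho$. It follows that the set $\{p\ge e^{-2d}\rho/b\}$ has spectral mass at least $1-3\rho$. Its volume is at most $(C/\rho)^d$.

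Return to the original coordinates, and intersect this set with the ball of radius $J=(de^\tau(1+\Lambda)/\rho)^{1/2}$. By (5), Lemma 1(d), and (22), the resulting set $\Omega$ has spectral mass at least $1-4\rho$, and

$$|K|\,|\Omega|\le W:=(C/\rho)^de^{3\tau d/2}.$$

Let $f$ be obtained from $\sqrt{\nu_\tau}$ by restricting its Fourier transform to $\Omega$. By Plancherel's theorem and the Cauchy–Schwarz inequality, $\int\big||f|^2-\nu_\tau\big|\le4\sqrt\rho$. Moreover $|f|^2$ is an integral of exponentials $e^{ia\cdot x}$, $|a|\le J$, against a complex measure of total variation at most $|\Omega|$. Put

$$\Psi(x)=|K|\,E\big[1_{\rm good}|f(x)|^2\big].$$

Then $\Psi$ is such an integral with total variation at most $W$. Since $E\nu_\tau=\nu_0$, we get from (21)

$$\int|\Psi-1_K|\le C\sqrt\rho\,|K|. \tag{23}$$

It remains to sample, as in Barron [2]. A $\frac12$-net of the polar of $K-K$, in its own norm, gives a polytope $Q$ with $N\le5^d$ facets and $K\subset Q\subset2(K-K)\subset4B$. By the Rogers–Shephard inequality [19], $|Q|\le8^d|K|$.

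On $4B$, a sinusoid of frequency at most $J$ is a constant plus an integral of half-space indicators of total variation at most $8J$. The same is therefore true of $\Psi$, with total variation at most $8JW$. Sampling $T'$ signed indicators independently, we find a function $\Psi'$ with

$$\int_Q|\Psi'-\Psi|\le8JW|Q|/\sqrt{T'}.$$

Take $T'=\lceil(8^{d+1}JW)^2/\rho\rceil$. By (23), the set $Q\cap\{\Psi'\ge\frac12\}$ differs from $K$ in volume at most $C\sqrt\rho|K|\le\varepsilon|K|$.

The sampled weights have equal absolute values. Replace each half-space of negative weight by its complement. Up to a null set, $\{\Psi'\ge\frac12\}$ is then an unweighted vote with an integer threshold $k'\ge0$. To intersect it with $Q$, include each defining half-space of $Q$ exactly $T'+1$ times, and add $N(T'+1)$ to the threshold.

The total number of half-spaces is $T'+N(T'+1)\le(C\ell/\rho)^{Cd}$, which is of the required form. ∎

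## 6. A LOWER BOUND

The following counting argument uses the familiar device of removing caps from a ball, as in [7, 16].

THEOREM 3. *There is an absolute $\varepsilon_0>0$ such that, for $d\ge2$ and $\varepsilon\le\varepsilon_0$, some convex body in $\mathbb R^d$ requires $T\ge\varepsilon^{-d/5}$ in every vote* (3) *satisfying* (1), *whatever the real weights.*

*Proof.* Put $t=1-768\varepsilon$. A cap $\{x\in B:a\cdot x>t\}$, $|a|=1$, covers a fraction $p\le\frac12(1536\varepsilon)^{(d-1)/2}$ of the sphere. Its volume $b$ is at least $(1-t)p|B|$, as one sees by comparing the cones over its base with vertices $a$ and $0$.

Choose $N=\lfloor1/(2p)\rfloor$ caps independently at random, so that $\frac14\le Np\le\frac12$. The part of a cap belonging to no other cap has expected volume at least $b/2$. For some choice, therefore, $m\ge N/3$ caps have such private parts of volume at least $b/4$. Removing any subfamily of these $m$ caps from $B$ leaves a convex body.

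Suppose all $2^m$ of these bodies have votes of size $T$ satisfying (1). Choose a uniform point in each private part. Each vote misclassifies on average at most $4\varepsilon|B|/b\le m/16$ of the points. Hence, for some choice of points, at least half of the votes make at most $m/8$ mistakes.

A Hamming ball of radius $m/8$ has at most $2^{0.55m}$ elements. So the votes produce at least $2^{0.45m-1}$ labelings of these points.

Half-spaces in $\mathbb R^j$ produce at most $(m+1)^{j+1}$ labelings of $m$ points. Applying this to both layers of (3) gives

$$2^{0.45m-1}\le(m+1)^{(d+3)T}.$$

Since $m\ge\frac16(1536\varepsilon)^{-d/4}$, we obtain $T\ge cm^{0.9}/d\ge\varepsilon^{-d/5}$ when $\varepsilon_0$ is small. ∎

COROLLARY 1. *Let $T(d,\varepsilon)$ be the least $T$ for which every convex body in $\mathbb R^d$ has a vote satisfying* (1). *If $d\ge2$ and $\varepsilon\le\min\{\varepsilon_0,1/\log(d+1)\}$, then, with or without weights,*

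$$\tfrac15\,d\log(1/\varepsilon)\le\log T(d,\varepsilon)\le Cd\log(1/\varepsilon).$$

## 7. REMARKS

For fixed small $\varepsilon$, our bounds place $\log T(d,\varepsilon)$ between constant multiples of $d$ and $d\log\log d$. We have not closed this gap. It arises from the factor $\ell^{43}$ in Theorem 1. Some dependence on $\Lambda$ is necessary there: for $V=\Lambda x_1^2/2$, the deficiency is less than $1$, while $h(\xi)-h_0=\frac12\log(1+\Lambda)$. We have made no effort to reduce the exponent $43$.

Theorem 2 concerns volume, and gives no Hausdorff estimate. Its advantage is in high dimension. For fixed $d$ and $\varepsilon\to0$, the classical polytope bound $C_d\,\varepsilon^{-(d-1)/2}$ from [7] has the better exponent.

## 8. CONSEQUENCES FOR TWO LAYER NETS

In [5], functions of finite variation with respect to ellipsoids are approximated by nets with two hidden layers. Theorem 2 allows arbitrary convex bodies to replace the ellipsoids, at the price of a larger inner layer.

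Let $P_X$ be the uniform distribution on a set $\mathscr S$ of finite positive volume. Say that $f$ has *convex variation* at most $V_f$ if $f/V_f$ lies in the $\mathscr L_2(P_X)$ closure of the convex hull of the functions $\pm1_K$, where $K$ ranges over convex bodies with $|K|\le|\mathscr S|$.

THEOREM 4. *Let $d\ge2$ and $0<\varepsilon\le1/2$, and let $f$ have convex variation at most $V_f$. For every $T_1\ge1$ there is a two hidden layer net with step activation, having $T_1$ outer nodes each fed by $T_2\le(\varepsilon^{-1}\log(d+1))^{Cd}$ inner nodes, such that*

$$\|f-f_{T_1,T_2}\|_{\mathscr L_2(P_X)}\le V_f\big(T_1^{-1/2}+\sqrt\varepsilon\big).$$

*Proof.* By the sampling lemma [5, Lemma 2], there are bodies $K_i$ in the class and coefficients with $\sum|c_i|\le V_f$ such that $\sum_{i=1}^{T_1}c_i1_{K_i}$ is within $V_f/\sqrt{T_1}$ of $f$. Replace each $K_i$ by its vote from Theorem 2. Each indicator changes by at most $\sqrt\varepsilon$ in $\mathscr L_2(P_X)$, and the triangle inequality gives the bound. ∎

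## APPENDIX A

We prove Lemma 1. Integration by parts gives

$$\operatorname{Cov}_\nu(\nabla V,x)=I-GA,\qquad w=E_\nu\nabla V\cdot(x-m). \tag{24}$$

Under continuous observation, the posterior satisfies the localization equation [8, 9]

$$d\nu(x)=\nu(x)\,(x-m)\cdot\Gamma^{1/2}dB_\tau,$$

where $B_\tau$ is a Brownian motion. The rates we use are smooth functions of $(y,G)$ within each phase and satisfy $\Gamma\preceq G+\Lambda I$. The process therefore exists for all time, and $G_\tau+\Lambda I\preceq e^\tau(G_0+\Lambda I)$.

Itô's formula gives

$$dv=(I-GA)\Gamma^{1/2}dB,\qquad dh=-\tfrac12\operatorname{tr}(\Gamma A)\,d\tau-\operatorname{Cov}_\nu(\log\nu,x)\cdot\Gamma^{1/2}dB, \tag{25}$$

and $A$ has drift $-A\Gamma A$. Hence

$$(Ew)'=-E\operatorname{tr}\Gamma(A-AGA)\le0,\qquad(EZ)'=-E\operatorname{tr}\Gamma(G^{-1}-A)\le0. \tag{26}$$

*Part* (b). Monotonicity is (26). An observation with local precision $P$ carries information at most $\frac12\log\det(I+PAP)$. Thus $EZ$ decreases by at least

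$$\log\det(I+P)-\log\det(I+PAP)=-\log\det(I-\tfrac12PDP)\ge\tfrac12\operatorname{tr}PD.$$

*Part* (c). The two derivative formulas follow from (25) and (26). For the monotonicity, start from any window, in local coordinates. After time $t$, comparison with the best linear estimate gives $EA_t\preceq A(I+(e^t-1)A)^{-1}$. Therefore

$$ED_t\succeq D(I+(e^t-1)A)^{-1}\succeq e^{-t}D.$$

Jensen's inequality now gives $E\operatorname{tr}D_t^2\ge e^{-2t}\operatorname{tr}D^2$.

*Part* (a). In local coordinates, $\nabla V$ is $(\Lambda/s)$-Lipschitz. By convexity,

$$|\nabla V(x)-\nabla V(x')|^2\le(\Lambda/s)\,(\nabla V(x)-\nabla V(x'))\cdot(x-x').$$

Average over independent $x,x'\sim\nu$ and use (24) to get the variance bound. Integration by parts gives $E\Delta V=w+\operatorname{Var}\nabla V$, and hence the bound on $E\Delta V$.

Stam's inequality [20] states that $h(\nu)\ge h_0-\frac d2\log(J_\nu/d)$, where $J_\nu$ is the Fisher information. In local coordinates $J_\nu=d+E\Delta V$, so $Z\le E\Delta V$. Now observe at rate $G$ for time $\log\Lambda$. By (26), $EZ$ decreases by at most $w\log\Lambda$. At the end $G\succeq\Lambda I$, so $EZ\le2w$. Thus initially $Z\le\ell w$.

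*Part* (d). The means follow from (25) and (26). The martingale part of $h$ has quadratic variation at rate

$$|A^{-1/2}\operatorname{Cov}_\nu(x,\log\nu)|^2\le\operatorname{Var}_\nu(\log\nu)\le d.$$

The last inequality holds for every log-concave density on $\mathbb R^d$; see [11]. ∎

## APPENDIX B

We prove Lemma 2. Let $V^*$ be the Legendre transform of $V$, and put

$$\pi(a)=V^*(a)-a\cdot m+E_\nu V.$$

This function is closed and convex, and it is nonnegative because $V(m)\le E_\nu V$. By (24), $E\pi(\nabla V(x))=w$. Hence $E\pi(v)\le w$ for every conditional expectation $v$ of $\nabla V(x)$.

Hargé's theorem [15] states that a measure with log-concave density relative to the standard Gaussian is, after centering, dominated by that Gaussian in convex order. By Strassen's theorem [21], we can therefore couple $g$ with $x'\sim\nu$ so that $E(g\mid x')=x'-m$. Then $\|g-(x'-m)\|^2=d-\operatorname{tr}A=w$.

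Take this pair independent of $v$. For any square-integrable function $a$ of $(v,g)$, Fenchel's inequality gives $Ea\cdot(x'-m)\le E\pi(a)$. Therefore

$$Eg\cdot(a-v)\le E\pi(a)+\sqrt w\,\|a-v\|. \tag{27}$$

Define the Moreau envelope

$$F(o)=\min_a\big\{\tfrac12|o-a|^2+2\kappa\pi(a)\big\}.$$

It is convex with $1$-Lipschitz gradient. The minimizer is $\Phi(o)=o-\nabla F(o)$, whose Jacobian is $S(o)$ almost everywhere.

Put $o=v+\kappa g$ and $e=\Phi(o)-v$. Then

$$F(o)-\tfrac12\kappa^2|g|^2=-\kappa g\cdot e+\tfrac12|e|^2+2\kappa\pi(\Phi(o))\le2\kappa\pi(v)-\tfrac12|e|^2, \tag{28}$$

where the inequality follows from strong convexity, by comparison with $a=v$. Taking expectations and using (27), we obtain

$$-\tfrac12\kappa^2w\le E\bar F(v)-\tfrac12\kappa^2d\le2\kappa w.$$

This proves the first part of (7).

The same two relations give

$$\tfrac12\|e\|^2+\kappa E\pi(\Phi(o))\le\tfrac52\kappa w.$$

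By (27), $Eg\cdot e\le(\frac52+\sqrt5)w\le5w$. Gaussian integration by parts gives $Eg\cdot e=\kappa E\operatorname{tr}S(o)$, which proves the second part.

For the third part, let $a=E(v\mid v+\sigma g)$ and $\mu(\sigma)=\|a-v\|^2$. Then $Eg\cdot(a-v)=\mu(\sigma)/\sigma$ and $E\pi(a)\le w$. Thus (27) gives $\mu(\sigma)\le2\sigma w+\sigma^2w$. Also $\mu(\sigma)\le\Lambda w$ by Lemma 1(a). The identity of Guo, Shamai, and Verdú [14] relating information to mean square error now yields

$$\mathcal I(v;v+\kappa g)=\int_\kappa^\infty\frac{\mu(\sigma)}{\sigma^3}\,d\sigma\le\frac{2w}\kappa+w\log\frac{\sqrt\Lambda}\kappa+\frac w2\le\frac{2\ell w}\kappa.\qquad∎$$

## REFERENCES

1. S. Artstein-Avidan, O. Friedland, and V. Milman, Geometric applications of Chernoff-type estimates and a zigzag approximation for balls, *Proc. Amer. Math. Soc.* **134** (2006), 1735–1742.
2. A. R. Barron, Universal approximation bounds for superpositions of a sigmoidal function, *IEEE Trans. Inform. Theory* **39** (1993), 930–945.
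3. W. Beckner, Inequalities in Fourier analysis, *Ann. of Math.* **102** (1975), 159–182.
4. H. J. Brascamp and E. H. Lieb, On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, *J. Funct. Anal.* **22** (1976), 366–389.
5. G. H. L. Cheang and A. R. Barron, A better approximation for balls, *J. Approx. Theory* **104** (2000), 183–203.
6. A. De, S. Nadimpalli, and R. A. Servedio, Convex influences, *in* "Innovations in Theoretical Computer Science," 2022.
7. R. Dudley, Metric entropy of some classes of sets with differentiable boundaries, *J. Approx. Theory* **10** (1974), 227–236.
8. A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, *IEEE Trans. Inform. Theory* **68** (2022), 7423–7426.
9. R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, *Geom. Funct. Anal.* **23** (2013), 532–569.
10. R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, *Geom. Funct. Anal.* **28** (2018), 1548–1596.
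11. M. Fradelizi, M. Madiman, and L. Wang, Optimal concentration of information content for log-concave densities, *in* "High Dimensional Probability VII," Birkhäuser, 2016.
12. E. Friedgut and G. Kalai, Every monotone graph property has a sharp threshold, *Proc. Amer. Math. Soc.* **124** (1996), 2993–3002.
13. Y. Gorodzha, S. Hoehner, and G. Kur, Approximating the Euclidean ball by polytopes: Surprising rates in high dimensions, arXiv:2610.34651, 2026.
14. D. Guo, S. Shamai, and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Trans. Inform. Theory* **51** (2005), 1261–1282.
15. G. Hargé, A convex/log-concave correlation inequality for Gaussian measure and an application to abstract Wiener spaces, *Probab. Theory Related Fields* **130** (2004), 415–440.
16. A. R. Klivans, R. O'Donnell, and R. A. Servedio, Learning geometric concepts via Gaussian surface area, *in* "Proc. 49th IEEE Symp. on Foundations of Computer Science," 2008.
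17. G. Kur, Approximation of the Euclidean ball by polytopes with a restricted number of facets, *Studia Math.* **251** (2020); arXiv:1705.00210.
18. S. Nadimpalli, Optimal sparsification of Gaussian processes, arXiv:2606.19763, 2026.
19. C. A. Rogers and G. C. Shephard, The difference body of a convex body, *Arch. Math.* **8** (1957), 220–233.
20. A. J. Stam, Some inequalities satisfied by the quantities of information of Fisher and Shannon, *Inform. Control* **2** (1959), 101–112.
21. V. Strassen, The existence of probability measures with given marginals, *Ann. Math. Statist.* **36** (1965), 423–439.
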